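# A Short Proof of the I/O Lower Bound for Exact Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Mausberg proved that a bounded deterministic program over $+,-,\times,\div,\exp$ needs $\Omega(nd+n^2/M)$ transfers to compute exact softmax attention on real $n\times d$ matrices with an $M$-word cache, where $n,d\ge2$ and $M\ge d^2$. The bound rises to $\Omega(nd+n^2d^2/M)$ if, on some open execution path, all exponential arguments are polynomials in the scores. We give a shorter and more elementary proof of both statements, with constants $1/3$ and $1/11$ in place of $1/32$ and $1/16$. For the first, we differentiate the program at a single input. A change of basis in the cache shows that each transfer introduces at most $M$ real parameters, while attention needs $n(n-1)$. For the second, we evaluate gradients at $Q=0$ and at $K=0$, and then count dimensions in a space of matrices.

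## 1 Introduction

Let $Q,K,V\in\mathbb R^{n\times d}$, and let $q_i$ and $k_j$ be the rows of $Q$ and $K$. The scores, weights and output of exact attention are

$$
s_{ij}=q_i\cdot k_j,\qquad A_{ij}=\frac{e^{s_{ij}}}{\sum_{h=1}^n e^{s_{ih}}},\qquad Y=AV. \tag{1}
$$

The cost of a program is the number of words it moves between slow memory and a cache of $M$ words. For $M\ge d^2$, the tiling used in FlashAttention costs $O(nd+n^2d^2/M)$ [DFE+22]. Mausberg [Mau, Theorem 1.1] proved two lower bounds that do not require the program to form any score. We reprove both, in the same model and parameter range.

**Theorem 1.1 (Mausberg's bounds, with larger constants).** *Let $n\ge2$, $d\ge2$ and $M\ge d^2$. Suppose that a bounded deterministic program over $+,-,\times,\div,\exp$, in the model of Section 2, computes (1) on all real inputs. Then its worst-case number of transfers satisfies*

$$
\mathrm{IO}\ \ge\ \frac13\Big(nd+\frac{n^2}{M}\Big). \tag{2}
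$$

*Suppose also that, on some open execution path, each argument of $\exp$ is a polynomial in the scores with input-independent real coefficients. Then*

$$
\mathrm{IO}\ \ge\ \frac1{11}\Big(nd+\frac{n^2d^2}{M}\Big). \tag{3}
$$

Recomputation, branching on signs and fast matrix multiplication are all allowed. We do not settle whether (3) holds without its extra hypothesis.

To prove (2), fix one input and follow the gradients of the words there. The gradients in the cache lie in the span of $M$ vectors, and arithmetic stays inside that span. A store selects a vector from the span, and a load discards one direction. Either choice is described by at most $M$ numbers. Hence $I$ transfers produce a Jacobian that depends on at most $MI$ parameters. That Jacobian contains $A$, whose entries determine $n(n-1)$ algebraically independent numbers at a suitable input. This gives $MI\ge n(n-1)$ directly. The original proof cuts the execution into epochs, constructs an analytic local map for each, and adjoins their Jacobians to a tower of function fields. None of these is needed here.

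To prove (3), attach to each exponential argument the matrix $C$ of its linear coefficients in the scores. A cancellation argument shows that these matrices span at least $n(n-1)$ dimensions. The gradient of the argument is exactly $CK$ at $Q=0$ and exactly $C^{\mathsf T}Q$ at $K=0$. The work possible between $M$ transfers is therefore bounded by a lemma of elementary linear algebra. This replaces the scaling limit, the constant-rank theorem and the second-derivative computation in [Mau, Lemma 5.1 and Theorem 5.5].

Beyond calculus and linear algebra, we use Baire's theorem and the fact that a field generated over $\mathbb Q$ by $r$ numbers contains at most $r$ algebraically independent numbers. No result of [Mau] is assumed.

**Prior work.** The closest work is [Mau], which contains the only earlier proof known to us. From it we take the model, the passage to an open path, and the idea of comparing the independent ratios $A_{ij}/A_{in}$ with the number of generators of a field containing the Jacobian. We also keep its plan for (3): the linear parts of the exponents must span the centred scores, and a rank condition limits what one epoch contributes. Our contributions are the accounting by single transfers (Lemma 3.1), the direct proof of the spanning statement (Lemma 5.1), and the use of the gradients at $Q=0$ and $K=0$ together with Lemma 5.2.

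Epochs go back to Hong and Kung [HK81], and derivative arguments for communication to Abelson [Abe80]. Counting parameters by transcendence degree is the method of Motzkin and Belaga; see [BCS97, Chapter 5]. Saha and Ye [SY24] proved an $\Omega(\min\{n^2d^2/M,n^2\})$ bound over large finite fields for programs that compute $QK^{\mathsf T}$. The separation of large and small rows in Lemma 5.2 is in the spirit of their compression bound [SY24, Lemma 4.6]. The shrinking argument of Lemma 2.1 is also used by Lin and Myrisiotis [LM26]. Lemma 4.1 and its proof are classical.

## 2 Programs and gradients along an open path

We work in the model of [Mau, Section 2]. A machine has $M$ registers and unboundedly many slow words, each holding a real number. The $N=3nd$ inputs start in slow memory, and all other initial contents are independent of them. The outputs must be written to $nd$ separate, initially unwritten slow addresses. A *transfer* loads one slow word into a register or stores one register in a slow word.

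A program may apply $+,-,\times,\div,\exp$ and copies to registers, use arbitrary real constants, and test the sign of a register or of a difference of registers. An executed division never has a zero divisor. Control flow and addresses depend on the input only through the outcomes of the sign tests. The program is *bounded* if, for each $(n,d,M)$, the number of executed instructions has a finite maximum. An execution path is *open* if it is followed by all inputs in some nonempty open set.

**Lemma 2.1 (Fixing the branches).** *Every bounded program has an open execution path.*

*Proof.* Run the program while maintaining a nonempty open set $U$ of inputs that share the execution so far, starting with $U=\mathbb R^N$. Every value computed so far is a smooth function on $U$. If a tested value vanishes throughout $U$, keep $U$. Otherwise replace $U$ by a nonempty open subset on which that value has one strict sign. Boundedness ends the process after finitely many steps. $\square$

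From now on, fix an open path of a program computing (1). Let $U$ be a nonempty open set of inputs that follow it, and let $I\le\mathrm{IO}$ be its number of transfers. Each output must be stored, so

$$
I\ge nd. \tag{4}
$$

Every value on the path is smooth on $U$, and so has a gradient in $\mathbb R^N$ at each $x\in U$. The chain rule gives the following property at every such point.

> **(G)** When an instruction other than a load writes a register, the gradient of the new value is a real linear combination of the gradients of the preceding register values.

## 3 The parameters of a transfer

**Lemma 3.1 ($M$ numbers per transfer).** *For each $x\in U$, there is a subfield of $\mathbb R$, generated over $\mathbb Q$ by at most $MI$ numbers, that contains all first partial derivatives of the outputs at $x$.*

*Proof.* Take all gradients at $x$. We maintain a field $H\subseteq\mathbb R$ and vectors $b_1,\dots,b_M\in H^N$ with two properties:

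1. The gradient of every slow word belongs to $H^N$.
2. The gradient of every register is a *real* linear combination of $b_1,\dots,b_M$.

At the start, all gradients are zero or unit vectors, so we take $H=\mathbb Q$ and $b_1=\dots=b_M=0$. By (G), only transfers require a change.

For a store, write the gradient of the stored register as $\sum_k\alpha_kb_k$. Adjoin $\alpha_1,\dots,\alpha_M$ to $H$.

For a load, write the gradient of each of the $M-1$ registers that are not overwritten as $\sum_k\alpha_kb_k$. The resulting $M-1$ vectors $\alpha\in\mathbb R^M$ satisfy a common nontrivial linear equation. After renumbering the $b_k$, it reads $\alpha_M=\sum_{k<M}c_k\alpha_k$. Each of these gradients therefore equals

$$
\sum_{k<M}\alpha_k\,(b_k+c_kb_M).
$$

Adjoin $c_1,\dots,c_{M-1}$ to $H$, and replace $b_k$ by $b_k+c_kb_M$ for $k<M$. Then replace $b_M$ by the gradient of the loaded word, which lies in $H^N$ by property 1.

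In both cases the two properties persist and at most $M$ numbers are adjoined. The outputs end in slow memory, so property 1 gives the claim. $\square$

## 4 Independence of the attention ratios

**Lemma 4.1 (Independent exponentials).** *Let $p_1,\dots,p_k$ be real polynomials, no two of which differ by a constant. If $r_1,\dots,r_k$ are real polynomials and $\sum_a r_ae^{p_a}=0$ on a nonempty open set, then every $r_a$ is zero.*

*Proof.* Take a counterexample with the fewest terms. All its coefficients are nonzero, and $k\ge2$. After dividing by $e^{p_1}$, we may assume $p_1=0$. Choose a partial derivative $\partial$ with $\partial p_2\ne0$. It sends $re^p$ to $(\partial r+r\,\partial p)e^p$. Applied often enough, it annihilates the first term. It never annihilates the second, because $r\,\partial p_2$ has larger degree than $\partial r$ whenever $r\ne0$. This produces a counterexample with fewer terms. $\square$

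The scores are linearly independent homogeneous quadratics, since the monomial $Q_{i1}K_{j1}$ occurs only in $s_{ij}$. Hence the $n(n-1)$ *centred scores* $s_{ij}-s_{in}$, for $i\le n$ and $j<n$, are linearly independent too. Put

$$
R_{ij}=A_{ij}/A_{in}=e^{s_{ij}-s_{in}}\qquad(i\le n,\ j<n).
$$

*Proof of the unconditional bound in Theorem 1.1.* Let $f$ be a nonzero polynomial in $n(n-1)$ variables with rational coefficients. Distinct monomials in the $R_{ij}$ are exponentials of polynomials with nonconstant differences. By Lemma 4.1, the closed set of inputs where $f(R)=0$ has empty interior. There are countably many $f$, so Baire's theorem gives a point $x\in U$ outside all these sets. The numbers $R_{ij}(x)$ are then algebraically independent over $\mathbb Q$.

Apply Lemma 3.1 at $x$. Since $\partial Y_{i1}/\partial V_{j1}=A_{ij}$, the resulting field contains every $R_{ij}(x)$. It has at most $MI$ generators, so

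$$
MI\ge n(n-1). \tag{5}
$$

Thus $n^2/M\le2n(n-1)/M\le2I$. Adding (4) proves (2). $\square$

This argument does not use $d\ge2$ or $M\ge d^2$. It also survives the addition of any continuously differentiable register operations with open domains, since Lemma 2.1 and (G) remain valid.

## 5 Exponentials of polynomials in the scores

Now take the path supplied by the second hypothesis of Theorem 1.1. Let $\mathcal P$ be the real span of the constant $1$ and the exponential arguments on this path. Its elements are polynomials in the scores.

**Lemma 5.1 (No centred score is missing).** *Every centred score belongs to $\mathcal P$.*

*Proof.* Consider the ring of finite sums of terms $re^p$, where $r$ is a real polynomial in the inputs and $p\in\mathcal P$. By induction along the path, every value is a quotient $F/G$ of elements of this ring, with $G$ nowhere zero on $U$. Fix $i$ and write $Y_{i1}=F/G$. Clearing denominators in (1) gives

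$$
\sum_{j=1}^n(GV_{j1}-F)\,e^{s_{ij}}=0\qquad\text{on }U. \tag{6}
$$

Let $J=\{j:s_{ij}-s_{in}\in\mathcal P\}$, so that $n\in J$. Expand (6) and group the terms whose exponents differ by constants. Each group sums to zero by Lemma 4.1. The exponents from the $j$th summand lie in the coset $s_{ij}+\mathcal P$, and $\mathcal P$ contains the constants. No group can therefore mix an index in $J$ with an index outside $J$. It follows that (6) still holds when the sum is restricted to $J$, which says

$$
Y_{i1}=\frac{\sum_{j\in J}e^{s_{ij}}V_{j1}}{\sum_{j\in J}e^{s_{ij}}}\qquad\text{on }U.
$$

But $\partial Y_{i1}/\partial V_{j1}=A_{ij}>0$ for every $j$. Hence $J$ contains every index. $\square$

**Lemma 5.2 (A space of matrices with small images).** *Let $m\ge1$, and let $\mathcal C$ be a linear space of real $n\times n$ matrices. Suppose that, for every $X\in\mathbb R^{n\times d}$, the maps $C\mapsto CX$ and $C\mapsto C^{\mathsf T}X$ have rank at most $m$ on $\mathcal C$. Then*

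$$
\dim\mathcal C\le m+m\lceil m/d^2\rceil.
$$

*Proof.* Use unit vectors and zero vectors as the columns of $X$ in the second map. This shows that forcing any $d$ or fewer rows to vanish lowers the dimension of $\mathcal C$ by at most $m$.

Starting from $\mathcal C$, repeat the following step: if some row ranges over a space of dimension greater than $m/d$, pass to the subspace in which that row is zero. Each step lowers the dimension by more than $m/d$, so there are fewer than $d$ steps. We reach a subspace $\mathcal C'$ of codimension at most $m$ in which each row ranges over a space of dimension at most $m/d$.

Let $t=\lceil m/d^2\rceil$, so that $td\ge m/d$. Choose $X=(X_1\mid\dots\mid X_t)\in\mathbb R^{n\times td}$ so that $v\mapsto vX$ is injective on each of these $n$ spaces. Such an $X$ exists because, for each space, injectivity holds off the zero set of a nonzero polynomial in $X$. Then $C\mapsto(CX_1,\dots,CX_t)$ is injective on $\mathcal C'$. Each of its $t$ components has rank at most $m$, so $\dim\mathcal C'\le tm$. $\square$

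*Proof of the restricted bound in Theorem 1.1.* For a polynomial $p$ in the scores, define an $n\times n$ matrix $C(p)$ by

$$
p=\text{constant}+\sum_{i,j}C(p)_{ij}\,s_{ij}+(\text{terms of degree at least two in the scores}).
$$

The middle sum is the homogeneous quadratic part of $p$ in $(Q,K)$, so $C(p)$ is well defined and linear in $p$. By Lemma 5.1, the matrices $C(p)$ of the exponential arguments span at least $n(n-1)$ dimensions. The last group of terms has degree at least two in $Q$ and also in $K$. Consequently

$$
\nabla_Q\,p\,\big|_{Q=0}=C(p)K,\qquad \nabla_K\,p\,\big|_{K=0}=C(p)^{\mathsf T}Q. \tag{7}
$$

Cut the path into $\lceil I/M\rceil$ consecutive *epochs* with at most $M$ transfers each, and consider the exponential arguments of one epoch. By (G), at each point of $U$ their gradients lie in the span of the gradients of the $M$ register values at the start of the epoch and the at most $M$ words loaded during it. Their Jacobian thus has rank at most $2M$ on $U$. Its minors are polynomials, so the same rank bound holds at every input, including those with $Q=0$ or $K=0$.

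By (7), the span of their matrices $C(p)$ satisfies the hypothesis of Lemma 5.2 with $m=2M$. Its dimension is at most $4M+4M^2/d^2\le8M^2/d^2$, because $M\ge d^2$. Summing over the epochs gives

$$
n(n-1)\le\Big\lceil\frac IM\Big\rceil\,\frac{8M^2}{d^2}. \tag{8}
$$

If $nd\le10M$, then $n^2d^2/M\le10nd\le10I$ by (4). Otherwise $I>10M$ and $n>10M/d\ge20$. In that case (8) gives $0.95\,n^2\le8.8\,MI/d^2$, and again $n^2d^2/M\le10I$. Adding (4) proves (3). $\square$

The improved constant in (3) comes from this last calculation. Lemma 5.2 has a weaker constant than [Mau, Lemma 5.1], which it replaces.

## AI methodology

This paper was written by Claude, an AI model. Its proofs have not been formalized or independently refereed.
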